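# SOLVABILITY AND THE NUMBER OF LIMITS FOR SYSTEMS OF NONLINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite systems of variational inequalities with bounded domains in separable Hilbert spaces. Each operator is monotone in its own variable and Lipschitz continuous in every variable, with prescribed constants. For every choice of constants and dimensions, we determine whether all such systems are solvable and how many successive limits are needed to compute a solution from values of the operators and resolvents. When all the spaces are infinite-dimensional, all the systems are solvable exactly when the matrix of constants is an M-matrix. If this M-matrix is singular, the number of limits is the size of its largest Jordan block at zero. The lower bounds hold also for weak convergence and for almost surely convergent randomized methods.

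*2020 Mathematics Subject Classification:* 49J40, 47J25, 65K15, 03E15.

*Key words and phrases:* system of variational inequalities, M-matrix, resolvent operator, tower of algorithms, Baire class.

## 1. Introduction

Equilibrium models in mechanics, economics and network theory often have several unknowns, each governed by a variational inequality in which the others are parameters. Usually one knows how monotone each inequality is and how strongly it depends on the others. The basic question is when this information guarantees a solution and an iteration converging to it.

Kassay and Kolumbán [9] proved an existence theorem for such systems, and Verma [16] studied projection methods for them. Cho, Fang, Huang and Hwang [7] treated two inequalities in Hilbert spaces, with strong monotonicity constants $r_1,r_2$ and coupling constants $\tau,\xi$. They proved unique solvability and convergence of a Mann iteration by a contraction argument, which requires $\tau\xi<r_1r_2$. For several inequalities, the standard sufficient condition is that the matrix of constants be a nonsingular M-matrix; see Scutari, Facchinei, Pang and Palomar [14], and Sharma [15] for a recent treatment by weighted norms. Ahmadi and Shanbhag [1] studied a degenerate case in Euclidean spaces, where one convex problem supplies a parameter to a second problem. They assume that the first is strongly convex or weakly sharp. On the negative side, Neumann [12] showed that finding a fixed point of one nonexpansive mapping of the Hilbert ball has the computational strength of one limit.

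Here we replace sufficient conditions by a complete classification for bounded domains.

Let $H_1,\dots,H_m$ be nonzero separable real Hilbert spaces and $H=H_1\times\dots\times H_m$. Let $F_i:H\to H_i$ be mappings, and let $\varphi_i:H_i\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The problem is to find $x\in H$ such that

$$\langle F_i(x),y-x_i\rangle+\varphi_i(y)-\varphi_i(x_i)\ge0,\qquad y\in H_i,\quad i=1,\dots,m.\tag{1.1}$$

For indicator functions of nonempty closed convex sets $A_i$, this asks for $x\in A_1\times\dots\times A_m$ with

$$\langle F_i(x),y-x_i\rangle\ge0,\qquad y\in A_i,\quad i=1,\dots,m.\tag{1.2}$$

Fix $r_i\ge0$, $\tau_{ij}\ge0$ for $i\ne j$, $s>\max_i r_i$ and $R>0$. Let $\Gamma$ be the matrix with diagonal entries $r_i$ and off-diagonal entries $-\tau_{ij}$. Denote by $\mathcal S(\Gamma)$ the family of problems (1.1) in which

- $F_i$ is $r_i$-strongly monotone and $s$-Lipschitz as a function of $x_i$ (for $r_i=0$, merely monotone);
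- $F_i$ is $\tau_{ij}$-Lipschitz as a function of $x_j$, for $j\ne i$;
- the domain of $\varphi_i$ lies in the ball of radius $R$ about $0$.

The answer is simplest when every $H_i$ is infinite-dimensional.

| Matrix $\Gamma$ | Is every problem solvable? | Least number of limits |
|---|---|---|
| nonsingular M-matrix (the known case) | yes | $1$ |
| singular M-matrix | yes | size of the largest Jordan block at $0$ |
| not an M-matrix | no | no finite number, even for the uniquely solvable problems |

In that case an iteration that converges to a solution throughout $\mathcal S(\Gamma)$ exists if and only if $e^{-t\Gamma}$ is bounded for $t\ge0$.

The classification in arbitrary dimensions is Theorem 5.3. It depends on where the finite-dimensional unknowns stand. For example, let $H_1=\ell_2$, $H_2=\mathbb R$ and $r_1=r_2=0$. If only the scalar acts on the vector, one limit suffices. If only the vector acts on the scalar, exactly two are needed. If each acts on the other, there may be no solution.

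The obstruction appears already for affine operators. In Hilbert space, no deterministic iteration converges, even weakly, for all problems consisting of least squares followed by maximization of the resulting linear functional over a certain fixed convex set (Theorem 5.4).

These results concern the worst case over a family of problems, and they concern convergence of iterates rather than smallness of residuals. We make no claim that our algorithms are efficient.

We count limits by the towers of algorithms of Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [3], who also relate towers to the arithmetical hierarchy. The link between regularization and Baire classes goes back to Vinokurov [17]. Our upper bound combines Browder's regularization [6] with the idea of the low basis theorem [8], [5]. Our lower bounds hide information by the resisting oracles of [11], with thresholds as in [18].

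Section 2 contains the definitions and the known tools. Section 3 settles existence, Section 4 constructs the algorithms, and Section 5 proves that they use the least possible number of limits.

## 2. Preliminaries

For a square matrix $M$ with nonpositive off-diagonal entries, let $\lambda(M)$ be its least real eigenvalue. This is also the least real part of an eigenvalue, so it depends continuously on $M$. The matrix is an *M-matrix* if $\lambda(M)\ge0$. We use the following facts [4, Chapters 2 and 6], counting $1\times1$ matrices as irreducible.

- If $\lambda(M)>0$, then $M^{-1}$ has nonnegative entries.
- Passing to a principal submatrix does not decrease $\lambda$.
- If $M$ is irreducible, then $\lambda(M)$ has positive left and right eigenvectors, and every proper principal submatrix has strictly larger $\lambda$.

For $S\subset\{1,\dots,m\}$, let $\Gamma_S$ be the corresponding principal submatrix. Put $\lambda(S)=\lambda(\Gamma_S)$, $\lambda(\emptyset)=+\infty$ and $S^\infty=\{i\in S:\dim H_i=\infty\}$.

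Draw an arc $j\to i$ when $\tau_{ij}>0$. The strongly connected components of this graph are called *classes*. For distinct classes, $C\prec C'$ means that some path leads from $C$ to $C'$. This is a strict partial order.

**DEFINITION 2.1.** A class $C$ is

- *regular* if $\lambda(C)>0$;
- *compact* if $\lambda(C)\le0<\lambda(C^\infty)$;
- *critical* if $C=C^\infty$ and $\lambda(C)=0$;
- *wild* otherwise.

The *level* $\ell(C)$ is the largest $q\ge0$ for which there are critical classes $C_1,\dots,C_q$ with $C_1\prec\dots\prec C_q\prec C$. Put

$$N=1+\max\{\ell(C):C\text{ is not regular}\},\tag{2.1}$$

and put $N=1$ if every class is regular.

Write $J_i^\rho=(I+\rho\,\partial\varphi_i)^{-1}$ for $\rho>0$. This mapping is nonexpansive, and the $i$th inequality of (1.1) is equivalent to $x_i=J_i^\rho(x_i-\rho F_i(x))$ [7, Section 2].

**DEFINITION 2.2.** An *algorithm* knows the spaces and $\Gamma,s,R$. At each step it selects $x\in H$ and $\rho>0$, and is told $F_i(x)$ and $J_i^\rho(x_i)$ exactly for all $i$. Its selections, its decision to stop and its output in $H$ are arbitrary functions of the list of previous answers.

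A *tower of height $h\ge1$* is a family of algorithms with outputs $X_{n_1,\dots,n_h}$, where $n_1,\dots,n_h\in\mathbb N$. It *solves* a family of problems if, on each problem, all its algorithms stop and

$$\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}X_{n_1,\dots,n_h}$$

exists in norm and is a solution. It *solves weakly* if the same holds with weak limits.

In a *randomized* tower, the functions depend also on a random element $\omega$ and are jointly measurable. The requirements must then hold almost surely for each problem.

Every iteration that makes finitely many evaluations per step is a tower of height one. Line searches, inertial terms, averaging and unlimited memory are allowed.

The *subsystem $S$* consists of the inequalities with $i\in S$, the other blocks being frozen at a value $p$. Lemmas 2.1–2.3 are standard in substance. We prove them in the form needed below, for problems in $\mathcal S(\Gamma)$.

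**LEMMA 2.1.** *Suppose that $\lambda(S)>0$, or that $\Gamma_S$ is a direct sum of irreducible singular M-matrices. Then there are weights $w_i>0$, depending only on $\Gamma$, such that $(F_i)_{i\in S}$ is monotone in $(x_i)_{i\in S}$ for the inner product $\sum_{i\in S} w_i\langle x_i,y_i\rangle$. In the first case it is strongly monotone, with a constant depending only on $\Gamma$.*

*Proof.* There are positive vectors $\alpha,\beta$ such that $\Gamma_S\alpha$ and $\Gamma_S^T\beta$ are both $(1,\dots,1)^T$ in the first case and both $0$ in the second. Put $w_i=\beta_i/\alpha_i$.

Let $x,y$ agree outside $S$, and write $\|x_i-y_i\|=\alpha_it_i$. Change one block at a time and use $2t_it_j\le t_i^2+t_j^2$. This gives

$$\begin{aligned}\sum_{i\in S}w_i\langle F_i(x)-F_i(y),x_i-y_i\rangle&\ge\sum_{i,j\in S}\beta_i\Gamma_{ij}\alpha_jt_it_j\\&\ge\frac12\sum_{i\in S}t_i^2\big(\beta_i(\Gamma_S\alpha)_i+\alpha_i(\Gamma_S^T\beta)_i\big).\end{aligned}$$

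Both assertions follow. □

We denote the weighted norm by $\|\cdot\|_w$.

**LEMMA 2.2.** *If $\lambda(S)>0$, then the subsystem $S$ has a unique solution, which is a Lipschitz function of $p$. For each $\varepsilon>0$, an algorithm with output continuous in $p$ computes it within $\varepsilon$. The Lipschitz constant depends only on $\Gamma,s$, and the number of steps only on $\Gamma,s,R,\varepsilon$.*

*Proof.* Let $\mu$ and $L\ge\mu$ be strong monotonicity and Lipschitz constants for $\|\cdot\|_w$, depending only on $\Gamma,s$. For $\rho=\mu/L^2$, the mapping

$$(x_i)_{i\in S}\mapsto\big(J_i^\rho(x_i-\rho F_i(x))\big)_{i\in S}$$

is a contraction with factor $(1-\mu^2/L^2)^{1/2}$. It is uniformly Lipschitz in $p$, and each block of its fixed point has norm at most $R$. Iterating it from $0$ a fixed number of times gives the algorithm. □

**LEMMA 2.3.** *Let $\Gamma_W$ be a direct sum of irreducible singular M-matrices. For $\varepsilon\ge0$, consider the subsystem $W$ with $F_i(x)$ replaced by $F_i(x)+\varepsilon x_i$.*

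(i) *If $\varepsilon_k\to0$, $p_k\to p$ in norm, and $y_k$ is a solution for $(\varepsilon_k,p_k)$, then every weak cluster point of $(y_k)$ is a solution for $(0,p)$.*

(ii) *For $\varepsilon=0$ there is a unique solution $\bar y$ of least weighted norm. For $\varepsilon>0$ there is a unique solution $y_\varepsilon$, and $\|y_\varepsilon\|_w\le\|\bar y\|_w$.*

*Proof.* Fix $p$. In the weighted inner product, $T=(F_i+\partial\varphi_i)_{i\in W}$ is the sum of an everywhere defined continuous monotone operator and a subdifferential. Hence it is maximal monotone, its graph is sequentially weak–strong closed, and its zero set is closed and convex [2].

In (i), the Lipschitz conditions and boundedness show that $Ty_k$ contains elements tending to $0$. This proves (i).

For $\varepsilon>0$, Lemma 2.2 applies with the matrix $\Gamma_W+\varepsilon I$. By (i) and boundedness, $T$ has a zero, and therefore a unique zero $\bar y$ of least norm. Monotonicity gives $\langle-\varepsilon y_\varepsilon,y_\varepsilon-\bar y\rangle_w\ge0$, which yields the last inequality. □

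Let $2^{\mathbb N}$ be the space of binary sequences. Its $\Sigma^0_1$ sets are the open sets, and its $\Sigma^0_{q+1}$ sets are the countable unions of complements of $\Sigma^0_q$ sets. A real function is of *Baire class $h$* if it is an $h$-fold iterated pointwise limit of continuous functions.

**LEMMA 2.4.** *For each $h\ge1$ there are disjoint $\Sigma^0_{h+1}$ sets $Y_+,Y_-\subset2^{\mathbb N}$ with the following property. If $a'<a$, then no function of Baire class $h$ is at least $a$ on $Y_+$ and at most $a'$ on $Y_-$.*

*Proof.* We use three facts from [10, (22.3), (22.15), (22.16), (24.3)]. There are disjoint $\Sigma^0_{h+1}$ sets $Y_\pm$ that cannot be separated by a partition of $2^{\mathbb N}$ into two $\Sigma^0_{h+1}$ sets. Every cover by two $\Sigma^0_{h+1}$ sets can be shrunk to such a partition. Preimages of open sets under a function $f$ of Baire class $h$ are $\Sigma^0_{h+1}$.

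If $f$ had the stated bounds, shrinking the cover $\{f>a'\}$, $\{f<a\}$ would separate $Y_+$ from $Y_-$. □

## 3. The existence and nonexistence theorems

**THEOREM 3.1.** *If no class is wild, then every problem in $\mathcal S(\Gamma)$ has a solution.*

*Proof.* We first solve any subsystem $U$ with $\lambda(U^\infty)>0$. Using orthonormal bases, collect its finite-dimensional blocks in a vector $v\in V=[-R,R]^d$, where possibly $d=0$. Let $u(v)$ be the solution of the subsystem $U^\infty$ given by Lemma 2.2. Put

$$\Phi(v)=\big(J_i^1(v_i-F_i(v,u(v),p))\big)_{i\in U\setminus U^\infty}.\tag{3.1}$$

This is a continuous self-mapping of $V$, so it has a fixed point $v$ by Brouwer's theorem. Then $(v,u(v))$ solves the subsystem $U$.

This covers regular and compact classes, and Lemma 2.3 covers critical classes. Solve the classes one after another, in an order extending $\prec$. □

The negative results rest on one observation. The squared norm of the solution of a monotone inequality in $\ell_2$ can be any lower semicontinuous function of a parameter with values in $[1/2,1]$, even though the operator is Lipschitz in that parameter.

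A *cell* on $E$, where $E=\ell_2$ or $E=\mathbb R$, is a mapping $g:\mathbb R\times E\to E$ that is monotone in its second variable and $1$-Lipschitz in each variable. Let $\operatorname{Sol}(g,t)$ be the solution set of the variational inequality for $g(t,\cdot)$ on the closed unit ball of $E$.

Let $f:2^{\mathbb N}\times\mathbb R\to[1/2,1]$ be lower semicontinuous. Put $f^{(0)}=1/4$ and, for $j\ge1$,

$$f^{(j)}(z,t)=\inf\{f(z',t')+j|t-t'|:\ z'_1=z_1,\dots,z'_j=z_j,\ t'\in\mathbb R\}.$$

These functions increase to $f$. Define

$$\delta_j=2^{-(j+2)/2},\qquad c_j=\big(f^{(j)}-f^{(j-1)}+\delta_j^2\big)^{1/2}.\tag{3.2}$$

Then $\sum_jc_j^2=f$ and $\delta_j\le c_j\le1$. The function $c_j$ depends only on $z_1,\dots,z_j$ and $t$, and it is Lipschitz in $t$. Let $L_j\ge1$ bound this Lipschitz constant and, for $j\ge2$, the number $2/\delta_{j-1}$.

Call integers $0=k_0<k_1<\cdots$ *admissible* if $4L_j^2\,2^{-k_j}\le2^{-k_{j-1}}$ for all $j\ge1$. Given $k_{j-1}$, this holds for all large $k_j$, also for finitely many functions $f$ at once. With $(e_n)$ the standard basis of $\ell_2$, put

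$$g^z(t,u)=\sum_{n\ge1}2^{-n}u_ne_n-\sum_{j\ge1}2^{-k_j}c_j(z,t)\,\sigma_j(u)\,e_{k_j},\tag{3.3}$$

where $\sigma_1=1$ and $\sigma_j(u)=\min\{1,(2u_{k_{j-1}}/\delta_{j-1}-1)_+\}$ for $j\ge2$.

**LEMMA 3.1.** *For admissible $(k_j)$, the mapping $g^z$ is a cell. The set $\operatorname{Sol}(g^z,t)$ consists of one point, whose squared norm is $f(z,t)$. If $|u_{k_j}|\le\delta_j/2$ for all $j\ge q$, then the terms with $j>q$ in the second sum of (3.3) vanish at $u$.*

*Proof.* Admissibility gives $k_j\ge2j$ and $\sum_j2^{-k_j}L_j\le1/3$. Hence $g^z$ is $1$-Lipschitz in each variable. For $v=u-u'$,

$$\langle g^z(t,u)-g^z(t,u'),v\rangle\ge\sum_n2^{-n}v_n^2-\sum_{j\ge2}2^{-k_j}L_j|v_{k_{j-1}}v_{k_j}|\ge\frac12\sum_n2^{-n}v_n^2.$$

The last step uses $L_j|v_{k_{j-1}}v_{k_j}|\le v_{k_j}^2/4+L_j^2v_{k_{j-1}}^2$ and admissibility. Thus $g^z(t,\cdot)$ is strictly monotone. It vanishes at $\sum_jc_j(z,t)e_{k_j}$, where every $\sigma_j$ equals $1$. This point lies in the unit ball, so it is the only solution. The last assertion follows from the definition of $\sigma_j$. □

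We next build systems with the prescribed constants out of cells. A dilation of $H$, with the same dilation of the values of $F$, preserves $\Gamma$ and $s$. We therefore need not keep track of $R$.

**LEMMA 3.2.** (i) *Let $C_1\prec\dots\prec C_l$ be classes that are not regular. Let $g_1,\dots,g_l$ be cells, where $g_q$ acts on $\ell_2$ only if $C_q$ is critical. Then there are indices $i_q\in C_q$ and a problem (1.2) in $\mathcal S(\Gamma)$ whose solutions correspond bijectively, through $u^q=x_{i_q}$, to the solutions of*

$$u^1\in\operatorname{Sol}(g_1,0),\qquad u^q\in\operatorname{Sol}(g_q,\|u^{q-1}\|^2)\quad(2\le q\le l).$$

(ii) *Suppose that some class is wild, and let $g$ be a cell on $\ell_2$. Then there are an index $i$ and a problem (1.2) in $\mathcal S(\Gamma)$ whose solutions correspond bijectively, through $u=x_i$, to the solutions of $u\in\operatorname{Sol}(g,\|u\|^2)$.*

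*Once the spaces of the cells are fixed, the sets $A_j$ are fixed. Each cell enters $F(x)$ only through its value at one point $(t,u)$, which is a fixed continuous function of $x$.*

*Proof.* *Step 1: a singular matrix.* Let $S$ be a strongly connected set of indices with $\lambda(S)\le0$. We need an irreducible matrix $K$ on $S$ such that

$$\lambda(K)=0,\qquad r_j\le K_{jj}<s,\qquad-\tau_{jk}\le K_{jk}\le0\quad(j\ne k).$$

If $\lambda(S)=0$, take $K=\Gamma_S$. If $\lambda(S)<0$, multiply the off-diagonal entries of $\Gamma_S$ by $\vartheta$. The least real eigenvalue is nonnegative at $\vartheta=0$ and negative at $\vartheta=1$. For some $\vartheta\in(0,1)$ it therefore equals $-\gamma$, where $0<\gamma<s-\max_jr_j$. Add $\gamma I$ to obtain $K$. In this second case $|K_{jk}|<\tau_{jk}$ on every arc of $S$.

*Step 2: placing a cell on $S$.* Let $g$ be a cell on $E$, where $E=\ell_2$ only if $S=S^\infty$. Regard $E$ as a subspace of each $H_j$, $j\in S$, with orthogonal projection $P$. Choose any $i\in S$, and a positive vector $\alpha$ with $K\alpha=0$ and $\alpha_i=1$. Let $A_j$ be the closed ball of radius $\alpha_j$ in $E$, and put

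$$F_j(x)=K_{jj}x_j+\sum_{k\in S\setminus\{j\}}K_{jk}Px_k+\begin{cases}\eta\,g(t,Px_i),&j=i,\\0,&j\ne i.\end{cases}$$

Here $0<\eta\le s-K_{ii}$, and $t$ is a real input.

Fix $t$ and $x_i=u\in A_i$. The submatrix of $K$ on $S\setminus\{i\}$ has positive $\lambda$, so the remaining inequalities of $S$ have a unique solution by Lemma 2.2. It is $x_j=\alpha_ju$, because this point is feasible and makes those $F_j$ vanish. At this point $F_i=\eta g(t,u)$. Hence the solutions on $S$ are exactly the points $(\alpha_ju)_{j\in S}$ with $u\in\operatorname{Sol}(g,t)$.

*Step 3: transmitting the squared norm.* Let $j_0\to j_1\to\dots\to j_n\to i'$ be a path, where $j_0\in S$ and $i'$ is the distinguished index of a cell. Suppose that $j_1,\dots,j_n$ are distinct and not otherwise used; $n=0$ is allowed.

Put $t_0(x)=\min\{1,\|x_{j_0}\|^2/\alpha_{j_0}^2\}$. For $1\le k\le n$, let $A_{j_k}$ be the unit ball, choose a unit vector $e\in H_{j_k}$, and put

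$$F_{j_k}(x)=s\big(x_{j_k}-\eta_kt_{k-1}(x)e\big),\qquad t_k(x)=\langle x_{j_k},e\rangle/\eta_k.$$

Use $t_n(x)$ as the input of the cell at $i'$.

Each $t_k$ is a Lipschitz function of $x_{j_k}$ alone. Choose $\eta_1,\dots,\eta_n\in(0,1]$ successively small, and then choose the constant $\eta$ of the receiving cell small. All coupling bounds then hold, provided that Step 2 has not used the full constant on the last arc. At a solution, $t_n=\dots=t_0=\|u\|^2$.

For each index $j$ that remains unused, take the unit ball and $F_j(x)=sx_j$. This forces $x_j=0$.

*Step 4: assembly.* For (i), join $C_q$ to $C_{q+1}$ by a shortest path, and let $i_{q+1}$ be its endpoint. Choose $i_1\in C_1$ arbitrarily. The interior vertices of the $q$th path lie in classes strictly between $C_q$ and $C_{q+1}$. Thus the interiors are disjoint and avoid all the chosen classes. Apply Step 2 to each $C_q$, with input $0$ for the first, and Step 3 to each path.

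For (ii), let $C$ be wild. Since $\lambda(C^\infty)\le0$, there is a strongly connected set $S\subset C^\infty$ with $\lambda(S)\le0$. If $S\ne C$, take a shortest walk that leaves $S$ and returns to it. Its interior vertices are distinct and lie outside $S$. If $S=C$, then $\lambda(S)<0$ because $C$ is not critical. In this case take any arc of $S$; by Step 1 its constant is not used in full.

Place $g$ on $S$, with the endpoint of the walk or arc as distinguished index, and apply Step 3. The cell then receives its own squared norm as input. □

**THEOREM 3.2.** *If some class is wild, then some problem (1.2) in $\mathcal S(\Gamma)$ has no solution.*

*Proof.* Let $f(z,t)=1$ for $t<3/4$ and $f(z,t)=1/2$ for $t\ge3/4$. This function is lower semicontinuous. Apply Lemma 3.2(ii) to its cell (3.3), for any $z$. By Lemma 3.1, a solution would give a number $t$ with $t=f(z,t)$, and there is none. □

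## 4. Iterative algorithm and convergence theorems

Following the proof of Theorem 3.1 class by class would waste limits. The essential step is to solve a finite-dimensional nonmonotone problem, together with a critical subsystem that depends on it, in a single limit.

The least-norm solution of the critical subsystem can be discontinuous in the finite-dimensional variable. An arbitrary convergent approximation of that variable is therefore insufficient. We select the variable and the norm of the critical solution together.

**THEOREM 4.1.** *Let $U,W$ be disjoint sets of indices with no arc from $W$ to $U$. Suppose that $\lambda(U^\infty)>0$ and that $\Gamma_W$ is a direct sum of irreducible singular M-matrices. Either set may be empty. Then there are algorithms $T_1,T_2,\dots$ such that, for every problem in $\mathcal S(\Gamma)$, each output $T_n(p)$ is continuous in the frozen blocks $p$, and $T_n(p)$ converges in norm to a solution of the subsystem $U\cup W$ for every $p$.*

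*Proof.* *Selection of a solution.* Use $V$, $u(v)$ and $\Phi$ from (3.1). They do not depend on the blocks in $W$. Freeze the blocks of $U$ at $(v,u(v))$. Let $y(v)$ be the least-norm solution of the subsystem $W$, and let $y_n(v)$ be its regularized solution for $\varepsilon=1/n$.

Fix $M>0$, depending only on $\Gamma,R$, that bounds their weighted norms. The set

$$Z=\{(v,t)\in V\times[0,M]:\ \Phi(v)=v,\ \|y(v)\|_w\le t\}$$

is nonempty by Brouwer's theorem. It is closed by Lemma 2.3(i) and weak lower semicontinuity of the norm.

Let $\Theta=\{\sum_k2\theta_k3^{-k}:\theta_k\in\{0,1\}\}$ be the Cantor set. Deal the digits $\theta_k$ cyclically into $d+1$ sequences, read each sequence as a binary expansion, and rescale by increasing affine maps. This defines a continuous surjection $\Lambda:\Theta\to V\times[0,M]$.

If $\Lambda(\theta)=(v,t)$ and $0\le t'<t$, then $(v,t')=\Lambda(\theta')$ for some $\theta'<\theta$. Indeed, keep the digits of $v$ and replace those of $t$ by those of $t'$, which are lexicographically smaller.

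Put $\theta^*=\min\Lambda^{-1}(Z)$ and $(v^*,t^*)=\Lambda(\theta^*)$. By the preceding observation,

$$t^*=\|y(v^*)\|_w.\tag{4.1}$$

The point $x^*=(v^*,u(v^*),y(v^*))$ solves the subsystem $U\cup W$.

*A convergence criterion.* For $\Lambda(\theta)=(v,t)$, put

$$x_n(\theta)=(v,u(v),y_n(v)),\qquad D_n(\theta)=\|v-\Phi(v)\|+(\|y_n(v)\|_w-t)_+.$$

Lemma 2.3(ii) gives $D_n(\theta^*)=0$. We claim that, along any sequence of indices $n\to\infty$,

$$D_n(\theta^n)\to0\ \text{ and }\ \limsup\theta^n\le\theta^*\quad\Longrightarrow\quad\|x_n(\theta^n)-x^*\|\to0.\tag{4.2}$$

Write $\Lambda(\theta^n)=(v^n,t^n)$. Every subsequence has a further subsequence on which $\theta^n\to\theta\le\theta^*$ and $y_n(v^n)\rightharpoonup\bar y$. Let $\Lambda(\theta)=(v,t)$. Then $\Phi(v)=v$, the point $\bar y$ solves the subsystem $W$ at $v$ by Lemma 2.3(i), and

$$\|y(v)\|_w\le\|\bar y\|_w\le\limsup\|y_n(v^n)\|_w\le t.$$

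Thus $(v,t)\in Z$, which forces $\theta=\theta^*$. By (4.1), all these inequalities are equalities. Hence $\bar y=y(v^*)$ and the convergence is strong. This proves (4.2).

*The algorithm.* By Lemma 2.2, $D_n$ has a modulus of continuity independent of $p$ and of the problem. We can therefore fix a number of digits such that setting all later digits to zero changes $D_n$ by at most $1/n$. Let $\Theta_n$ be the finite set of points truncated in this way.

For each $\theta\in\Theta_n$, use Lemma 2.2 to compute approximations $\tilde x_n(\theta)$ and $\tilde D_n(\theta)\ge0$ with errors at most $1/n$. They are continuous in $p$. Define

$$\pi_n(\theta)=\big(3-n\tilde D_n(\theta)\big)_+\,e^{-n|\Theta_n|\theta},\qquad T_n(p)=\frac{\sum_{\theta\in\Theta_n}\pi_n(\theta)\tilde x_n(\theta)}{\sum_{\theta\in\Theta_n}\pi_n(\theta)}.\tag{4.3}$$

The truncation of $\theta^*$ is at most $\theta^*$ and has $\tilde D_n\le2/n$. The denominator is therefore at least $e^{-n|\Theta_n|\theta^*}$. In particular, $T_n$ is well defined and continuous.

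For $\delta>0$, the points $\theta>\theta^*+\delta$ carry a fraction of the total weight that is at most

$$3|\Theta_n|e^{-n|\Theta_n|\delta}\le\frac3{n\delta}.$$

Take $\delta=n^{-1/2}$, so that this fraction tends to zero. Every other point of positive weight satisfies $\theta\le\theta^*+n^{-1/2}$ and $D_n(\theta)\le4/n$. By (4.2), $\tilde x_n(\theta)\to x^*$ uniformly over those points. Since all $\tilde x_n(\theta)$ are uniformly bounded, $T_n(p)\to x^*$. □

If $U=U^\infty$, then $x_n(\theta)$ does not depend on $\theta$. The search is then unnecessary, and the method reduces to regularized resolvent iterations.

**THEOREM 4.2.** *If no class is wild, then a deterministic tower of height $N$ solves $\mathcal S(\Gamma)$.*

*Proof.* Let $W_q$ be the union of the critical classes of level $q$, and $U_q$ the union of the other classes of level $q$. Levels do not decrease along arcs, and they increase along arcs that leave a critical class. By (2.1), all levels are at most $N$, and the classes of level $N$ are regular. Hence no arc goes backwards in the list

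$$U_0,\ W_0,\ U_1,\ W_1,\ \dots,\ U_{N-1},\ W_{N-1},\ U_N,$$

and no arc joins different classes of the same $W_q$. Block triangularity gives $\lambda(U_q^\infty)>0$ and $\lambda(U_N)>0$. So Theorem 4.1 applies to each pair $U_q,W_q$.

To compute $X_{n_1,\dots,n_N}$, run through $q=0,\dots,N-1$. Apply the algorithm $T_{n_{q+1}}$ to $U_q\cup W_q$, with the earlier blocks frozen at their computed values. Finally solve $U_N$ within $1/n_N$ by Lemma 2.2.

As $n_1\to\infty$, the blocks in $U_0\cup W_0$ converge to a solution of their subsystem. By continuity, all later outputs converge to the values computed from that exact solution. Repeat this argument for $n_2,\dots,n_N$. In the last limit, the blocks in $U_N$ converge to the solution of their subsystem, by the Lipschitz dependence and the error bound of Lemma 2.2. □

## 5. The nonconvergence theorems

An exact evaluation can carry infinitely much information, and our algorithms may be discontinuous. We first show that the cells (3.3) prevent them from exploiting this.

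Fix finitely many functions $f$ and form their cells $g^z$ with a common admissible sequence $(k_j)$. Insert them in Lemma 3.2, possibly together with fixed cells on $\mathbb R$. This gives problems $F^z$, $z\in2^{\mathbb N}$, with fixed sets $A_j$.

**LEMMA 5.1.** *Suppose that a deterministic or randomized tower of height $h$ solves, or solves weakly, the problems $F^z$ for all $z$ and all admissible $(k_j)$. Denote its limit by $X(z,\omega)$. Then there are an admissible sequence and an event $\Omega_0$ of probability at least $1/2$ such that*

$$z\mapsto\int_{\Omega_0}\psi(X(z,\omega))\,d\mathbb P(\omega)$$

*is of Baire class $h$ for every bounded $\psi:H\to\mathbb R$ that is continuous in the topology of the limits.*

*Proof.* A deterministic tower corresponds to a one-point probability space. Interleave the countably many algorithms of the tower in a fixed schedule that gives each infinitely many turns. An algorithm that has stopped makes a dummy evaluation. We obtain one sequence of evaluation points $x^1,x^2,\dots$. The resolvents depend on neither $z$ nor $(k_j)$.

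Consider a provisional run in which the $q$th evaluation is answered using only the terms $j\le q$ of the second sum in (3.3). Suppose that $k_1,\dots,k_{q-1}$ have been chosen. The points $x^1,\dots,x^q$ of this run are then determined by $\omega$ and $z_1,\dots,z_{q-1}$. As $z$ varies, they supply only finitely many random arguments $u\in\ell_2$ to the cells.

The coordinates of each of these vectors tend to zero. We can therefore choose $k_q$, respecting admissibility, such that with probability at least $1-2^{-q-1}$ all of them satisfy $|u_{k_q}|\le\delta_q/2$. Let $\Omega_0$ be the intersection of these events over $q\ge1$.

On $\Omega_0$, for every $z$, the arguments of the $q$th evaluation satisfy $|u_{k_j}|\le\delta_j/2$ for all $j\ge q$. By Lemma 3.1, the provisional run is the true run. Its first $q$ answers thus depend on $z$ only through $z_1,\dots,z_q$. Consequently, if an algorithm stops at $(z,\omega)$ with $\omega\in\Omega_0$, it gives the same output at $(z',\omega)$ for all $z'$ near $z$.

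By dominated convergence, each integral $\int_{\Omega_0}\psi(X_{n_1,\dots,n_h})\,d\mathbb P$ is continuous in $z$. By dominated convergence again, the $h$ limits pass through the integral. □

We also need to encode Borel sets by norms. The mapping

$$\kappa(y)=\sum_{n\ge1}3^{-n}(1+y_n)$$

is a homeomorphism of $2^{\mathbb N}$ onto a compact subset of $[1/2,1]$. Each digit $y_n$, as a function of $\kappa(y)$, extends to a bounded continuous function on $\mathbb R$. For open sets $O_n\subset2^{\mathbb N}\times\mathbb R$, the function

$$f(z,t)=\kappa\big((\mathbf 1_{O_n}(z,t))_n\big)\tag{5.1}$$

is lower semicontinuous.

Fix a bijection $(n,i)\mapsto[n,i]$ of $\mathbb N^2$ onto $\mathbb N$. By the definition of the Borel classes, every sequence of $\Sigma^0_l$ sets is the last row of an array $(B^q_n)$, $1\le q\le l$, $n\in\mathbb N$, such that

$$B^1_n\text{ is open},\qquad B^q_n=\bigcup_i\big(2^{\mathbb N}\setminus B^{q-1}_{[n,i]}\big)\quad(2\le q\le l).\tag{5.2}$$

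**THEOREM 5.1.** *Suppose that no class is wild. The following hold for deterministic and for randomized towers.*

(i) *No tower of height less than $N$ solves weakly all problems (1.2) in $\mathcal S(\Gamma)$.*

(ii) *If there are critical classes $C_1\prec\dots\prec C_l$, then no tower of height less than $l$ solves, in norm, all uniquely solvable problems (1.2) in $\mathcal S(\Gamma)$.*

*Proof.* Given an array (5.2), define $f_1$ by (5.1) with $O_n=B^1_n\times\mathbb R$. Choose open sets $O'_n\subset\mathbb R$ with

$$\kappa^{-1}(O'_n)=\{y:\ y_{[n,i]}=0\text{ for some }i\},$$

and define $f_2=\dots=f_l$ by (5.1) with $O_n=2^{\mathbb N}\times O'_n$. Connect the cells of $f_1,\dots,f_l$ as in Lemma 3.2(i). By Lemma 3.1 and induction, $u^1,\dots,u^l$ are uniquely determined and

$$\|u^q\|^2=\kappa\big((\mathbf 1_{B^q_n}(z))_n\big),\qquad1\le q\le l.\tag{5.3}$$

Dummy indices raise the height of a tower, so in each part it suffices to exclude the largest height in question.

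(ii) Let $l\ge2$. Take $Y_\pm$ from Lemma 2.4 with $h=l-1$, and take an array with $B^l_1=Y_+$. Each $F^z$ has a unique solution. Let $\psi(x)$ be the extended first digit of $\|x_{i_l}\|^2$. By (5.3) and Lemma 5.1, a tower of height $l-1$ would make $\mathbb P(\Omega_0)\mathbf 1_{Y_+}$ a function of Baire class $l-1$. This contradicts Lemma 2.4.

(i) Let $N\ge2$ and $l=N-1$. By (2.1), there are classes $C_1\prec\dots\prec C_N$ such that the first $l$ are critical and the last is not regular.

Take $Y_\pm$ from Lemma 2.4 with $h=l$. Choose the array so that $Y_+$ is the union of the complements of the $B^l_n$ with $n$ even, and $Y_-$ is the corresponding union with $n$ odd. Define the compact sets

$$Z_+=\kappa(\{y:y_n=1\text{ for all even }n\}),\qquad Z_-=\kappa(\{y:y_n=1\text{ for all odd }n\}).$$

Append to the chain the following cell on $\mathbb R$, placed on $C_N$:

$$g_N(t,u)=\tfrac12\big(\operatorname{dist}(t,Z_-)-\operatorname{dist}(t,Z_+)\big).$$

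If $z\in Y_+$, then (5.3) and disjointness give $\|u^l\|^2\in Z_-\setminus Z_+$. Hence $g_N<0$ at this input, and every solution has $u^N=1$. Likewise, $u^N=-1$ if $z\in Y_-$.

Let $\psi(x)$ be the scalar $Px_{i_N}$ truncated to $[-1,1]$. This function is weakly continuous. By Lemma 5.1, a weakly solving tower of height $l$ would give a function of Baire class $l$ equal to $\pm\mathbb P(\Omega_0)$ on $Y_\pm$. This again contradicts Lemma 2.4. □

**THEOREM 5.2.** *If some class is wild, then no deterministic or randomized tower of finite height solves weakly all uniquely solvable problems (1.2) in $\mathcal S(\Gamma)$.*

*Proof.* Suppose that a tower of height $h$ does so. Take $Y_\pm$ from Lemma 2.4 with $h+1$ in place of $h$. Take an array (5.2) with $l=h+2$ and $B^l_1=Y_+$.

Label the digits of $y\in2^{\mathbb N}$ as $y^q_n$, using a bijection of $\{1,\dots,l\}\times\mathbb N$ onto $\mathbb N$. Define $f$ by (5.1) with the following open sets. To the label $(1,n)$ assign $B^1_n\times\mathbb R$. To a label $(q,n)$ with $q\ge2$ assign $2^{\mathbb N}\times O^q_n$, where $O^q_n$ is open and

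$$\kappa^{-1}(O^q_n)=\{y:\ y^{q-1}_{[n,i]}=0\text{ for some }i\}.$$

All values of $f$ lie in $\kappa(2^{\mathbb N})$. Thus every solution of $t=f(z,t)$ has the form $t=\kappa(y)$. Induction on $q$ shows that there is exactly one solution, given by $y^q_n=\mathbf 1_{B^q_n}(z)$.

By Lemmas 3.1 and 3.2(ii), the corresponding problem $F^z$ has a unique solution. Its distinguished block $u(z)$ has squared norm $\kappa(y)$.

Apply Lemma 5.1 to each coordinate of that block, truncated to $[-1,1]$. Every coordinate of $u(z)$ is then of Baire class $h$, so $\|u(z)\|^2$ is of Baire class $h+1$. The same is true of its digit $y^l_1=\mathbf 1_{Y_+}(z)$, contrary to Lemma 2.4. □

Combining the results, we obtain the classification.

**THEOREM 5.3.** *The following are equivalent:*

(a) *no class is wild;*

(b) *every problem in $\mathcal S(\Gamma)$ has a solution;*

(c) *some tower of finite height solves all uniquely solvable problems in $\mathcal S(\Gamma)$.*

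*When they hold, the least height of a tower solving $\mathcal S(\Gamma)$ is $N$. This number is unchanged if weak limits or randomization are allowed, or if only the problems (1.2) are considered.*

*If every $H_i$ is infinite-dimensional, then (a) holds exactly when $\Gamma$ is an M-matrix. In that case $N=\max\{1,\nu\}$, where $\nu$ is the size of the largest Jordan block of $\Gamma$ at $0$, and $\nu=0$ if $\Gamma$ is nonsingular.*

*Proof.* The equivalences and the value of the least height follow from Theorems 3.1, 3.2, 4.2, 5.1 and 5.2.

Suppose that all the spaces are infinite-dimensional. Then no class is compact, and a class $C$ is wild exactly when $\lambda(C)<0$. Since $\lambda(\Gamma)=\min_C\lambda(C)$, condition (a) says that $\Gamma$ is an M-matrix. If it is singular, $N$ is the largest length of a chain of classes with singular submatrices. By Rothblum's index theorem [13], this length equals $\nu$. □

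An M-matrix has no nonzero eigenvalue on the imaginary axis. Hence $e^{-t\Gamma}$ is bounded for $t\ge0$ exactly when $\Gamma$ is an M-matrix with $\nu\le1$. This gives the criterion stated in the introduction.

For the two inequalities of [7], with bounded domains and $r_1,r_2>0$, the theorem reads as follows. If both spaces are infinite-dimensional, then $\tau\xi\le r_1r_2$ is necessary and sufficient, both for solvability of all the problems and for the existence of an iteration that solves them all. If one space is finite-dimensional, both hold for all $\tau,\xi$.

With more inequalities, solvability does not guarantee a convergent iteration even when every $r_i$ is positive. In infinite-dimensional spaces, the matrix

$$\Gamma=\begin{pmatrix}1&-1&0&0\\-1&1&0&0\\-1&0&1&-1\\0&0&-1&1\end{pmatrix}$$

has two critical classes in series, so $N=2$.

Finally, two limits can be necessary for two inequalities with affine operators. The set $B$ below is the unit ball of the sum norm used in [7].

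**THEOREM 5.4.** *Let $H_1=H_2=\ell_2\times\ell_2$. Let $A$ be the closed ball of radius $2$, and let $B=\{(u,v):\|u\|+\|v\|\le1\}$. Consider the problems (1.2) on $A\times B$ with*

$$F_1(a,b)=\nabla Q(a),\qquad F_2(a,b)=-a,$$

*where $Q\ge0$ is a quadratic polynomial with $2$-Lipschitz gradient and exactly one zero, which lies in $A$. No deterministic tower of height one solves all these problems weakly.*

*Proof.* Take $Y_\pm$ from Lemma 2.4 with $h=1$, and write $Y_\pm=\bigcup_nY_\pm^n$ with closed sets $Y_\pm^n$. The functions

$$f_\pm=1-\sum_n2^{-n-1}\mathbf 1_{Y_\mp^n}$$

are lower semicontinuous with values in $[1/2,1]$. We have $f_+=1>f_-$ on $Y_+$ and $f_-=1>f_+$ on $Y_-$. Let $c_j^\pm(z)$ be their coefficients (3.2), and put $c_0^\pm=1$.

For an orthonormal sequence $(v_j)$ in $\ell_2$, write $\hat u_j=\langle u,v_j\rangle$ and $\hat u_0=1$. Define

$$Q_\pm(u)=\frac12\Big\|u-\sum_{j\ge1}\hat u_jv_j\Big\|^2+\frac12\sum_{j\ge1}4^{-j}\big(c^\pm_{j-1}\hat u_j-c^\pm_j\hat u_{j-1}\big)^2.$$

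The gradient is affine, with Lipschitz constant at most $5/3$. The only zero of $Q_\pm$ is $a_\pm=\sum_{j\ge1}c_j^\pm v_j$, and $\|a_\pm\|^2=f_\pm(z)$. Put $Q(u,u')=Q_+(u)+Q_-(u')$.

The first inequality forces $a=(a_+,a_-)$. The second says that $b$ maximizes $\langle a,\cdot\rangle$ on $B$. Thus $b=(a_+,0)$ for $z\in Y_+$ and $b=(0,a_-)$ for $z\in Y_-$.

If $u\perp v_j$ for all $j\ge q$, then $\nabla Q_\pm(u)$ depends only on $u$, on $v_1,\dots,v_q$ and on $z_1,\dots,z_q$. Given a deterministic tower of height one, repeat the construction of Lemma 5.1. At stage $q$, choose the unit vector $v_q$ orthogonal to $v_1,\dots,v_{q-1}$ and to both components of the $H_1$-blocks of $x^1,\dots,x^q$, for every $z$. These are finitely many conditions. The $q$th answer is then fixed and depends on $z$ only through $z_1,\dots,z_q$. Every output of the tower is therefore locally constant in $z$.

If the tower solved all the problems weakly, its limit would make $z\mapsto\langle b,(v_1,0)\rangle$ a function of Baire class one. This function is at least $\delta_1$ on $Y_+$ and equals $0$ on $Y_-$, contrary to Lemma 2.4. □
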